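# Probabilistic Strategy Logic with Statistical Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opacity Probabilistic Strategy Logic (oPSL) measures how often an agent can be certain, from its observations, that a temporal property holds. Indistinguishable paths hide the property even when they have probability zero under every strategy profile. We ask how much an observer can detect if it uses statistics and knows only part of the profile. We consider tests on the infinite observation sequence whose false-alarm probability is zero under every profile the observer considers possible. For finite systems and memoryless randomised strategies, we show that one such test is optimal for all actual profiles at once, and that its detection probability reduces to reachability in a finite Markov chain. We add this quantity to oPSL and show that model checking is EXPSPACE-complete. For a fixed sentence the problem is in PSPACE if observers know at least the support of every strategy. With one unknown strategy it is EXPSPACE-hard already for a fixed sentence about reachability. If the observer must allow for perfect-recall strategies, the quantity is uncomputable.

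## 1 Introduction

Agents in a Multi-Agent System (MAS) reveal information through their behaviour, and a security analysis has to say how much. Mu, Motamed, Alechina and Logan [19] introduced the logic oPSL for this purpose. Its *degree of observability* of a property $\Phi$ is the probability, given $\Phi$, that no path violating $\Phi$ produces the same observations as the actual path.

Strategies enter this definition on one side only: they determine the distribution of the actual path, while the observer treats every path of the system as a valid alternative. Suppose that a tapped line delays 90% of all messages, and a clean line delays between 25% and 75%, depending on a router's strategy. Every delay pattern is possible on a clean line, so the degree of observability of tapping is 0. Yet an observer who counts delays detects the tap almost surely, and almost never accuses a clean line, without knowing the router's strategy.

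This paper asks: *what is the degree of observability for an observer who may use statistics, and how does it depend on what the observer knows about the strategies?* For each agent, we let the observer know its exact strategy, only its support, or only that it is memoryless. False alarms must have probability zero under every profile compatible with this knowledge.

There may be uncountably many such profiles, and refuting each of them separately is not enough. For example, the law of an infinite sequence of fair coin tosses is singular to every point mass, but only the empty set is null for all point masses. Moreover, the observer cannot tailor its test to an actual profile that it does not know.

Our contributions, for finite systems, are as follows.

- For memoryless strategies, there is a single test, depending only on what the observer knows, that is optimal for every actual profile. Its detection probability is given exactly by a reachability problem in a finite Markov chain (Theorem 1).
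- We extend oPSL with this *statistical degree of observability*. Model checking the resulting logic, soPSL, with memoryless strategies is EXPSPACE-complete (Theorem 2).
- We determine what ignorance of strategies costs. For a fixed sentence about reachability, the problem is PSPACE-complete if all supports are known, whether or not the probabilities are. It is EXPSPACE-complete as soon as one agent's support is unknown (Theorem 2).
- If the observer must allow for perfect-recall strategies, it is undecidable whether the degree is 0 or 1, even when it is promised to be one of the two (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 define the models and the logic. Section 5 constructs the optimal test, Section 6 treats model checking, and Section 7 concludes. Two lemmas are proved in the Appendix.

## 2 Related Work

Probabilistic Strategy Logic is due to Aminof et al. [1]. Mu et al. [19] added observability and gave a 3EXPSPACE model checking procedure for memoryless strategies. Our upper bounds apply to their logic as a fragment. Their degree, like the disclosure measures of [4,5], concerns an observer who must be certain. Knowledge of other agents' strategies has been studied for non-probabilistic epistemic strategy logic [3]. Disintegration Temporal Logic [9] can condition on infinite observations, but it is interpreted over one known Markov chain, and its full model checking problem is undecidable.

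The closest work concerns two known hidden Markov chains. Chen and Kiefer [10] decide whether their observation laws are mutually singular. Kiefer and Sistla [14] show that singular laws can be told apart with exponentially small error, and Bertrand et al. [7] apply singularity to diagnosis. Darwin and Kiefer [12, Theorem 17] compute in PSPACE the probability that the likelihood ratio does not tend to zero. This is essentially the complement of our degree when the profile is fixed and fully known. Our Lemma 3 reworks these results, and the idea of tracking the true state together with the support of the rival belief comes from [12]. Kiefer and Tang [15] ask whether some memoryless strategy makes two laws singular, or non-singular. Their question is qualitative, and the test may depend on the strategy.

In statistics, Ryabko [22] gives consistent tests for composite hypotheses about stationary ergodic processes, including hidden Markov processes. Distinct laws of that kind are mutually singular. Our laws overlap in part, and the size of the overlap is what we compute. Comparing a mixture likelihood with a maximised likelihood, as our test does, is a standard device [25]. Sequential monitors for uncertain stochastic models are studied in [17]. To our knowledge, the exact optimal detection probability against unknown strategies, and its complexity, have not been determined before.

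We also borrow the refinement of a Markov chain by future truth values from Courcoubetis and Yannakakis [11], and the space-efficient use of sign conditions from [16,21]. Lemma 4 is a variant of a hardness result for parameterized regular expressions [2]. Theorem 3 adapts a reduction of Fijalkow et al. [13].

## 3 Partially Observable MAS

We use the models of [19].

**Definition 1.** A *partially observable multi-agent system* $\mathcal M$ consists of:

- finite sets $\mathsf{Ag}$ of agents, $S$ of states, $\mathsf{Act}$ of actions and $\mathsf{Ap}$ of atomic propositions;
- a transition function $T:S\times \mathsf{Act}^{\mathsf{Ag}}\to \mathsf{Dist}(S)$ and a labelling $L:S\to 2^{\mathsf{Ap}}$;
- for each agent $i$, an observation function $\mathsf{obs}_i(\alpha,t)=(\mathsf{obs}^{\mathsf a}_i(\alpha),\mathsf{obs}^{\mathsf s}_i(t))$ with values in a finite set $\Theta=\Theta_{\mathsf a}\times\Theta_{\mathsf s}$.

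As an input, $T$ is an explicit table of rationals written in binary. A *path* is a sequence $\pi=s_0\alpha_0s_1\alpha_1\cdots$ with $T(s_n,\alpha_n)(s_{n+1})>0$ for all $n$. We only compare paths with the same initial state, so we omit its observation and put
$$\mathsf{obs}_i(\pi)=\mathsf{obs}_i(\alpha_0,s_1)\,\mathsf{obs}_i(\alpha_1,s_2)\cdots\in\Theta^\omega .$$
We write $y_{\le n}$ for the prefix of $y\in\Theta^\omega$ of length $n$. For a measure $\lambda$ on $\Theta^\omega$ and a finite word $w$, we abbreviate $\lambda(w\Theta^\omega)$ to $\lambda(w)$.

**Definition 2.** A *memoryless strategy* is a function $\Theta_{\mathsf s}\to\mathsf{Dist}(\mathsf{Act})$. Its *support* is the set of pairs $(\theta,a)$ to which it gives positive probability. A *profile* $\sigma$ has one strategy $\sigma_j$ for each agent $j$, and its support is the tuple of their supports.

Strategies are memoryless except in Section 6.3. We view profiles as points of a Euclidean space. A profile $\sigma$ gives the step $(t,\alpha,t')$ the probability
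$$p_\sigma(t,\alpha,t')=T(t,\alpha)(t')\prod_{j\in\mathsf{Ag}}\sigma_j(\mathsf{obs}^{\mathsf s}_j(t))(\alpha_j),$$
and so induces a measure $\mu_{s,\sigma}$ on the paths from $s$.

**Example 1.** Agent 1 sends messages over a line controlled by a router, agent 2. In the first step the line becomes clean with probability $1/2$, or one of five tapped lines $t_1,\dots,t_5$ with probability $1/10$ each. It never changes afterwards. States of tapped lines are labelled $\mathit{stolen}$.

A state also records the latest outcome, which is initially $\mathit{ok}$. On the clean line the next outcome is $\mathit{late}$ with probability $1/4$ if the router plays $\mathsf{fast}$, and $3/4$ if it plays $\mathsf{slow}$. On $t_2,t_3,t_4,t_5$ it is $\mathit{late}$ with probability $9/10$, $1/4$, $1/3$ and $1/2$ respectively, whatever is played. Otherwise it is $\mathit{ok}$. On $t_1$ it is always $\mathit{warning}$. Agent 1 sees only the outcomes, and agent 2 sees nothing.

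We will use the following standard fact.

**Lemma 1.** *Fix a state $s$, a support $G$, and a deterministic Rabin automaton reading the steps of a path. On the profiles $\rho$ with support $G$, the $\mu_{s,\rho}$-probability of acceptance is a quotient of polynomials in $\rho$ whose denominator does not vanish. It is either zero for all these profiles or positive for all of them.*

*Proof.* The graph of the product Markov chain depends only on $G$. Hence so do its accepting bottom strongly connected components, and the set of states that can reach them. The probabilities of reaching them solve a nonsingular linear system with coefficients polynomial in $\rho$. Apply Cramer's rule. ∎

## 4 The Logic soPSL

We first describe what an observer is told about the strategies.

**Definition 3.** A *briefing* is a function $\kappa:\mathsf{Ag}\to\{\mathsf{none},\mathsf{supp},\mathsf{exact}\}$. The *hypothesis class* $K_\kappa(\sigma)$ is the set of profiles $\rho$ such that, for every agent $j$:

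- if $\kappa(j)=\mathsf{exact}$, then $\rho_j=\sigma_j$;
- if $\kappa(j)=\mathsf{supp}$, then $\rho_j$ and $\sigma_j$ have the same support.

A *binding* $\beta$ maps agents to variables and a *valuation* $\nu$ maps variables to strategies, so $\nu\circ\beta$ is a profile.

**Definition 4.** The *state formulae*, *path formulae* and *terms* of soPSL are given by
$$
\begin{aligned}
\varphi&::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\exists x.\varphi\mid\tau\bowtie\tau\mid\odot_i\Phi\\
\Phi&::=\varphi\mid\neg\Phi\mid\Phi\vee\Phi\mid\mathbf X\Phi\mid\Phi\,\mathbf U\,\Phi\\
\tau&::=c\mid\tau^{-1}\mid\tau+\tau\mid\tau\times\tau\mid\mathbf P_\beta(\Phi)\mid\mathbf D_{\beta,i}(\Phi)\mid\mathbf S^\kappa_{\beta,i}(\Phi)
\end{aligned}
$$
where $p\in\mathsf{Ap}$, $c\in\mathbb Q$ and ${\bowtie}\in\{<,=,>\}$. Omitting $\mathbf S$ gives oPSL.

Formulae are evaluated at a state $s$ under a valuation $\nu$. Atoms, Boolean connectives, quantifiers and arithmetic have their usual meaning. A path formula $\Phi$ is read as an LTL formula over its maximal state subformulae, and $[\Phi]$ is the set of paths from $s$ that satisfy it under $\nu$. For an observer $i$ and a profile $\rho$, define two measures on $\Theta^\omega$:
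$$\lambda^+_\rho(E)=\mu_{s,\rho}\big([\Phi]\cap\mathsf{obs}_i^{-1}(E)\big),\qquad \lambda^-_\rho(E)=\mu_{s,\rho}\big([\neg\Phi]\cap\mathsf{obs}_i^{-1}(E)\big).$$
The set $[\Phi]$ is determined by $\nu$ and does not vary with $\rho$.

**Definition 5.** A *test* is a Borel set $E\subseteq\Theta^\omega$, the observations on which the observer announces $\Phi$. It is *sound* for a set $K$ of profiles if $\lambda^-_\rho(E)=0$ for all $\rho\in K$. Its *power* under $\sigma$ is $\lambda^+_\sigma(E)$.

**Definition 6.** The formula $\odot_i\Phi$ holds if $\mathsf{obs}_i([\Phi])\cap\mathsf{obs}_i([\neg\Phi])=\emptyset$. With $\sigma=\nu\circ\beta$, the term $\mathbf P_\beta(\Phi)$ has value $\mu_{s,\sigma}([\Phi])$, and
$$
\mathbf D_{\beta,i}(\Phi)=\frac{\lambda^+_\sigma\big(\Theta^\omega\setminus\mathsf{obs}_i([\neg\Phi])\big)}{\mu_{s,\sigma}([\Phi])},\qquad
\mathbf S^\kappa_{\beta,i}(\Phi)=\frac{\sup\{\lambda^+_\sigma(E): E\text{ is sound for }K_\kappa(\sigma)\}}{\mu_{s,\sigma}([\Phi])}.
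$$
As in [19], a comparison that involves a division by zero is false.

We call $\mathbf S^\kappa_{\beta,i}(\Phi)$ the *statistical degree of observability*. The test in the numerator of $\mathbf D$ is $\omega$-regular, hence Borel, and is sound for every class. A smaller class has more sound tests. So if $\kappa\le\kappa'$ pointwise in the order $\mathsf{none}<\mathsf{supp}<\mathsf{exact}$, then
$$\mathbf D_{\beta,i}(\Phi)\le\mathbf S^\kappa_{\beta,i}(\Phi)\le\mathbf S^{\kappa'}_{\beta,i}(\Phi)\le 1 .$$

**Example 2.** In Example 1, let $\Phi=\mathbf F\,\mathit{stolen}$ and $i=1$. If the router plays $\mathsf{slow}$ with probability $r$, the clean line is late independently at rate $1/4+r/2$. Let the actual value be $r=1/2$.

| Observer | Clean rates considered possible | Lines detected | Degree |
|---|---|---|---|
| $\mathbf D$ | every delay pattern | $t_1$ | $1/5$ |
| $\mathbf S$ with $\kappa(2)=\mathsf{none}$ | $[1/4,3/4]$ | $t_1,t_2$ | $2/5$ |
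| $\mathbf S$ with $\kappa(2)=\mathsf{supp}$ | $(1/4,3/4)$ | $t_1,t_2,t_3$ | $3/5$ |
| $\mathbf S$ with $\kappa(2)=\mathsf{exact}$ | $\{1/2\}$ | $t_1,\dots,t_4$ | $4/5$ |

The statistical observers announce a theft on a warning, or when the limiting rate lies outside the stated set. They cannot do better, because each remaining line has the same observation law as the clean line under some hypothesis.

With $\kappa(2)=\mathsf{exact}$, the degree is $4/5$ for $r\in\{0,1/6,1/2\}$ and $1$ for every other $r$. So $\mathbf S$ can be discontinuous on the profiles with a given support, and the automaton construction of Lemma 1 cannot compute it.

**Example 3.** Let $\beta(j)=x_j$ and $\kappa(1)=\kappa'(1)=\mathsf{exact}$, with $\kappa(2)=\mathsf{none}$ and $\kappa'(2)=\mathsf{exact}$. The sentence
$$\exists x_2.\forall x_1.\ \big(\mathbf P_\beta(\Phi)>0.9\ \wedge\ \mathbf S^{\kappa}_{\beta,1}(\Phi)=\mathbf S^{\kappa'}_{\beta,1}(\Phi)\big)$$
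says that agent 2 can make $\Phi$ likely with a strategy whose publication would not help agent 1 to detect $\Phi$.

## 5 Optimal Tests

Fix $s$, $\nu$, $i$ and $\Phi$, and write $\mu_\rho$ for $\mu_{s,\rho}$.

**Theorem 1.** *Let $K$ be a countable union of compact sets of memoryless profiles. There is a test $E_K$, sound for $K$, such that for every memoryless profile $\sigma$ and every test $E$ that is sound for $K$,*
$$\lambda^+_\sigma(E)\ \le\ \lambda^+_\sigma(E_K)\ =\ \mu_\sigma\big([\Phi]\setminus\mathsf{Mask}_{\sigma,K}\big).$$
*Here $\mathsf{Mask}_{\sigma,K}$ is the reachability event of Definition 8 below.*

Every semialgebraic set is a countable union of compact sets, so the theorem applies to every class $K_\kappa(\sigma)$. The test $E_K$ does not depend on the actual profile, so an observer who knows only the class attains the supremum in Definition 6.

### 5.1 From Formulae to Labelled Markov Chains

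A *labelled Markov chain* (LMC) $A$ consists of a finite set of states and nonnegative matrices $A(o)$, for $o\in\Theta$, whose sum is stochastic. Put $A(o_1\cdots o_n)=A(o_1)\cdots A(o_n)$. A nonnegative row vector $a$ induces a finite measure on runs $q_0o_1q_1o_2\cdots$. It also induces a measure $P^A_a$ on $\Theta^\omega$, with $P^A_a(w)=aA(w)\mathbf 1$. We identify a state with its unit vector.

Let $\mathrm{cl}(\Phi)$ be the set of LTL subformulae of $\Phi$. The *type* of a path is the set of members of $\mathrm{cl}(\Phi)$ that it satisfies. By the expansion laws of LTL, the type of $t\alpha\pi$ is a function $\mathrm{back}(t,\Gamma')$ of the state $t$ and the type $\Gamma'$ of $\pi$.

Let $Q=S\times2^{\mathrm{cl}(\Phi)}$. For a path from $s$, let $X_n\in Q$ be its $n$th state paired with the type of the suffix starting there, and let $Y=Y_1Y_2\cdots$ be its observation sequence.

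Let $h_\rho(t,\Gamma)$ be the $\mu_{t,\rho}$-probability of type $\Gamma$, and let $Q_\rho=\{q\in Q:h_\rho(q)>0\}$. For $q=(t,\Gamma)$ and $q'=(t',\Gamma')$ put
$$
W_\rho(o)(q,q')=\begin{cases}\sum_{\alpha\,:\,\mathsf{obs}_i(\alpha,t')=o}\ p_\rho(t,\alpha,t')&\text{if }\Gamma=\mathrm{back}(t,\Gamma'),\\ 0&\text{otherwise.}\end{cases}
$$
For $q,q'\in Q_\rho$ put $M_\rho(o)(q,q')=W_\rho(o)(q,q')\,h_\rho(q')/h_\rho(q)$. Let $\iota^+_\rho$ agree with $h_\rho$ on the states $(s,\Gamma)$ with $\Phi\in\Gamma$, and be zero elsewhere. Define $\iota^-_\rho$ in the same way with $\Phi\notin\Gamma$.

**Lemma 2.** *$M_\rho$ is an LMC. Under $\mu_\rho$ restricted to $[\Phi]$ (respectively $[\neg\Phi]$), the sequence $X_0Y_1X_1\cdots$ is distributed as a run of $M_\rho$ from $\iota^+_\rho$ (respectively $\iota^-_\rho$). In particular $\lambda^\pm_\rho=P^{M_\rho}_{\iota^\pm_\rho}$. On the profiles with a given support, $Q_\rho$ and the zero patterns of $M_\rho$ and $\iota^\pm_\rho$ are constant, and all entries are continuous in $\rho$.*

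*Proof.* Fix a history $s_0\alpha_0\cdots s_n$ and types $\Gamma_0,\dots,\Gamma_n$. Consider the event that a path from $s_0$ extends this history and that its $k$th suffix has type $\Gamma_k$ for all $k\le n$. The event is empty unless $\Gamma_k=\mathrm{back}(s_k,\Gamma_{k+1})$ for all $k<n$. In that case the Markov property gives it probability
$$h_\rho(s_n,\Gamma_n)\prod_{k<n}p_\rho(s_k,\alpha_k,s_{k+1}).$$
Taking $n=1$ shows that $h_\rho=\sum_oW_\rho(o)h_\rho$, so $M_\rho$ is an LMC. Almost surely no $X_n$ lies outside $Q_\rho$, and along a run of $M_\rho$ the factors $h_\rho$ telescope. This gives the claimed distribution. The last statement is Lemma 1, applied to automata for the types. ∎

### 5.2 Masking

We next identify the moments at which an innocent explanation can no longer be refuted.

**Definition 7.** Let $A$ and $B$ be LMCs. A set $U$ of states of $B$ *covers* a state $q$ of $A$ if there are nonnegative vectors $a,b$ with $a(q)>0$, $\operatorname{supp}b\subseteq U$ and $P^A_a=P^B_b$.

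**Lemma 3.** *Let $A,B$ be LMCs with nonnegative initial vectors $\iota,\jmath$. Consider runs $X_0Y_1X_1\cdots$ of $A$ from $\iota$. Let $\mathsf{Cov}$ be the event that $\operatorname{supp}(\jmath B(Y_{\le n}))$ covers $X_n$ for some $n$.*

1. *If $P^B_\jmath(E)=0$, then $\mathsf{Cov}\cap\{Y\in E\}$ is null.*
2. *There is a constant $c>0$ such that almost every run outside $\mathsf{Cov}$ satisfies $P^B_\jmath(Y_{\le n})\le e^{-cn}P^A_\iota(Y_{\le n})$ for all large $n$.*

The proof is in Appendix A. We write $\mathsf{Cov}_\rho$ for the event of Lemma 3 when $(A,\iota)=(M_\sigma,\iota^+_\sigma)$ and $(B,\jmath)=(M_\rho,\iota^-_\rho)$.

Let $\mathcal G$ be the finite set of supports of the members of $K$. By Lemma 2, the set $U^G(w)=\operatorname{supp}(\iota^-_\rho M_\rho(w))$ is the same for all $\rho$ with support $G$. Also, $U^G(wo)$ is determined by $G$, $U^G(w)$ and $o$. Hence
$$\big(X_n,\ (U^G(Y_{\le n}))_{G\in\mathcal G}\big),\qquad n\ge0,$$
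is a finite Markov chain under $\mu_\sigma$. We call it the *observer chain*.

**Definition 8.** A triple $(q,G,U)$ is *masked* if, for some $\rho\in K$ with support $G$, the set $U$ of states of $M_\rho$ covers the state $q$ of $M_\sigma$. The event $\mathsf{Mask}_{\sigma,K}$ occurs if $(X_n,G,U^G(Y_{\le n}))$ is masked for some $n$ and some $G\in\mathcal G$.

### 5.3 Proof of Theorem 1

*The test.* Write $K$ as an increasing union of compact sets $C_m$, for $m\ge1$. Let $K_m$ consist of the profiles in $C_m$ whose nonzero probabilities are all at least $1/m$. The sets $K_m$ are compact and increase to $K$, and the support is locally constant on each of them.

Enumerate the profiles with rational probabilities as $\chi_1,\chi_2,\dots$. Put
$$\xi=\sum_{k\ge1}2^{-k}\big(\lambda^+_{\chi_k}+\lambda^-_{\chi_k}\big),\qquad \ell_m(w)=\sup_{\rho\in K_m}\lambda^-_\rho(w),$$
where $\sup\emptyset=0$. Thus $\xi$ is a probability measure. Define the Borel set
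$$E_K=\big\{y\in\Theta^\omega:\ \text{for every }m,\ \ m\,\ell_m(y_{\le n})<\xi(y_{\le n})\text{ for all large }n\big\}.$$

*Soundness.* Let $\rho\in K_m$, and let $F_n=\{y: m\,\lambda^-_\rho(y_{\le n})<\xi(y_{\le n})\}$. Summing over words of length $n$ gives $\lambda^-_\rho(F_n)\le1/m$. Since $E_K\subseteq\liminf_nF_n$, Fatou's lemma gives $\lambda^-_\rho(E_K)\le 1/m$. Each $\rho\in K$ lies in $K_m$ for all large $m$, so $\lambda^-_\rho(E_K)=0$.

*Sound tests miss almost all masked paths.* There are finitely many masked triples. Choose a witness $\rho\in K$ for each. Then $\mathsf{Mask}_{\sigma,K}$ is contained in the union of the events $\mathsf{Cov}_\rho$ for these witnesses. If $E$ is sound, Lemma 3(1) shows that $[\Phi]\cap\mathsf{Mask}_{\sigma,K}\cap\{Y\in E\}$ is $\mu_\sigma$-null. Therefore
$$\lambda^+_\sigma(E)\le\mu_\sigma([\Phi]\setminus\mathsf{Mask}_{\sigma,K}).$$

*The test $E_K$ detects almost all other $\Phi$-paths.* Let $\Omega=[\Phi]\setminus\mathsf{Mask}_{\sigma,K}$. This event is disjoint from $\mathsf{Cov}_\rho$ for every $\rho\in K$. Fix $m$. For $\rho\in K_m$, let $c_\rho$ be the constant given by Lemma 3(2).

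By Lemma 2, $\rho$ has a neighbourhood $V_\rho$ in $K_m$ such that, for $\rho'\in V_\rho$, each entry of $M_{\rho'}$ and $\iota^-_{\rho'}$ is at most $e^{c_\rho/2}$ times the corresponding entry for $\rho$. Hence
$$\lambda^-_{\rho'}(w)\le e^{(|w|+1)c_\rho/2}\,\lambda^-_\rho(w)\qquad\text{for all }\rho'\in V_\rho\text{ and all words }w .$$
By compactness, $K_m$ is the union of finitely many neighbourhoods $V_{\rho_1},\dots,V_{\rho_r}$. Choose $c>0$ with $3c\le c_{\rho_j}$ for all $j$. Apply Lemma 3(2) to these $r$ profiles. Almost everywhere on $\Omega$, we obtain
$$\ell_m(Y_{\le n})\le e^{-cn}\lambda^+_\sigma(Y_{\le n})\quad\text{for all large }n. \tag{1}$$

Now choose a rational profile $\chi_k$ so close to $\sigma$ that $p_{\chi_k}\ge e^{-c/2}p_\sigma$ on every step. Then
$$\xi(w)\ge2^{-k}e^{-c|w|/2}\lambda^+_\sigma(w)\quad\text{for all words }w. \tag{2}$$
Almost everywhere on $[\Phi]$, we have $\lambda^+_\sigma(Y_{\le n})>0$ for all $n$. So (1) and (2) give $m\,\ell_m(Y_{\le n})<\xi(Y_{\le n})$ for all large $n$, almost everywhere on $\Omega$.

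There are countably many $m$, so $Y\in E_K$ almost everywhere on $\Omega$. Hence $\lambda^+_\sigma(E_K)\ge\mu_\sigma(\Omega)$. ∎

In particular, if $T$ and $\sigma$ are rational, then so is the statistical degree, since the observer chain then has rational probabilities.

## 6 Verification of soPSL

The *model checking problem* asks whether a given sentence holds at a given state of a given system. For a set of agents, an observer $i$ and a briefing $\kappa$, let
$$\varphi_\kappa\ =\ \exists x.\ \mathbf S^\kappa_{\beta,i}(\mathbf F\,\mathit{secret})>0,$$
where $\beta$ binds every agent to $x$.

**Theorem 2.** *With memoryless strategies, the following hold.*

1. *Model checking soPSL is EXPSPACE-complete.*
2. *For a fixed sentence in which no briefing takes the value $\mathsf{none}$, model checking is in PSPACE.*
3. *For each fixed sentence $\varphi_\kappa$, model checking is EXPSPACE-complete if $\kappa$ takes the value $\mathsf{none}$, and PSPACE-complete otherwise.*

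### 6.1 Model Checking Algorithm

Fix $\mathcal M$ and a sentence $\varphi$. Let $g=1$ if $\mathsf{none}$ does not occur in $\varphi$, and $g=2^{|\mathsf{Ag}||\Theta_{\mathsf s}||\mathsf{Act}|}$ otherwise. Then $g$ bounds the number of supports in any hypothesis class that we meet. Put
$$N=g\cdot|\mathcal M|\cdot2^{|\varphi|}.$$

As in [1,19], real variables $r_{x,\theta,a}$ encode a valuation. For each state subformula $\psi$ and each state $t$, we compute a formula $\mathfrak a_{\psi,t}$ of real arithmetic that a valuation satisfies exactly when $\psi$ holds at $t$. We keep these formulae quantifier-free, with integer polynomials written densely. At most $N^{O(1)}$ variables are in use at any time.

Call a procedure *cheap* if, on inputs of length $Z\ge2$, it uses work space $(N\log Z)^{O(1)}$ and produces output of length at most $Z^{N^{O(1)}}$, with absolute constants. A composition of a constant number of cheap procedures is cheap. So is running a cheap procedure on every item of a list.

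The following known procedures are cheap. In (R1) and (R2) there are $m$ polynomials in $k$ variables, of degree at most $d$ and coefficient length at most $\ell$, where $m,d,\ell\ge2$.

- **(R1)** The polynomials have $(md)^{O(k)}$ realisable sign vectors. These can be listed in work space $(\log\ell)(k\log(md))^{O(1)}$ [21, Proposition 4.1], [16, Theorem 1].
- **(R2)** A block of existential quantifiers in front of a Boolean combination of sign conditions can be eliminated with output of length $\ell(md)^{k^{O(1)}}$. This takes parallel time $(k\log(md\ell))^{O(1)}$, plus the parallel time to evaluate the Boolean combination [21, Theorem 1.2]. The latter is polylogarithmic in its length. Parallel time can be simulated in polynomially related space [8].
- **(R3)** Iterated sums and products of polynomials, and determinants of polynomial matrices, reduce by Kronecker substitution to the same operations on integers of length $Z^{O(k)}$. These take space polylogarithmic in that length [6,8].
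- **(R4)** An LTL formula $\Phi$, and each of its types, has a Büchi automaton with $2^{O(|\Phi|)}$ states [24]. A Büchi automaton of size $N^{O(1)}$ can be made into a deterministic Rabin automaton in space $N^{O(1)}$ [23]. Graph reachability takes polylogarithmic space.

By (R3) and (R4), computing the quotient in Lemma 1 is cheap. We now show that each step of the induction on $\psi$ is cheap.

*Atoms, Booleans and quantifiers.* Atoms and Boolean connectives are immediate. For $\exists x.\psi$, add to $\mathfrak a_{\psi,t}$ the condition that the variables $r_{x,\theta,a}$ form distributions, and eliminate these variables by (R2).

*Cells.* For $\odot_i\Phi$ or a comparison, collect the polynomials already computed for its proper state subformulae. Add all the polynomials $r_{x,\theta,a}$ and $\sum_ar_{x,\theta,a}-1$. A *cell* is a nonempty set of all valuations with a given sign vector. We list the cells by (R1). On a cell, every strategy has a fixed support, and every proper state subformula has a fixed truth value at every state. So the sets $[\Phi]$ and the function $\mathrm{back}$ are fixed. We treat each cell and each initial state separately, and take the disjunction over cells.

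*The operators of oPSL.* The sets $\mathsf{obs}_i([\Phi])$ and $\mathsf{obs}_i([\neg\Phi])$ have Büchi automata of size $N^{O(1)}$, which guess the path. An emptiness test for their intersection decides $\odot_i\Phi$ on the cell. Applying Lemma 1 to deterministic automata for $[\Phi]$ and $\mathsf{obs}_i([\neg\Phi])$ expresses $\mathbf P_\beta(\Phi)$ and the numerator of $\mathbf D_{\beta,i}(\Phi)$ as quotients of polynomials.

*Statistical degree terms.* Consider $\mathbf S^\kappa_{\beta,i}(\Phi)$, with $\sigma=\nu\circ\beta$ and $K=K_\kappa(\sigma)$. The cell determines the support of $\sigma$, and hence $\mathcal G$. For each $G\in\mathcal G$, use Lemma 1 to compute $Q_\rho$ and $h_\rho$ on the profiles $\rho$ with support $G$.

Measures induced by two LMCs with $d$ states in total are equal if they agree on all words of length at most $d$ [20]. Also, $P^{M_\rho}_q(w)=(W_\rho(w)h_\rho)(q)/h_\rho(q)$ for $q\in Q_\rho$. We absorb the positive factors $1/h$ into the vectors of Definition 7. Then, for $q\in Q_\sigma$ and $U\subseteq Q_\rho$, the triple $(q,G,U)$ is masked exactly when
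$$
\begin{aligned}
\exists\rho\ \ \exists a\in\mathbb R_{\ge0}^{Q_\sigma}\ \ \exists b\in\mathbb R_{\ge0}^{U}.\quad
&\rho\text{ is a profile with support }G\ \wedge\bigwedge_{j:\,\kappa(j)=\mathsf{exact}}\rho_j=\sigma_j\\
&\wedge\ a(q)>0\ \wedge\bigwedge_{|w|\le2|Q|}aW_\sigma(w)h_\sigma=bW_\rho(w)h_\rho .
\end{aligned}\tag{3}
$$
Here $a$ and $b$ are padded with zeros.

Since $g|Q|\le N$, there are at most $N2^N$ triples. Each formula (3) has $N^{O(1)}$ variables and $2^{N^{O(1)}}$ equations, whose nonvanishing denominators we clear. We eliminate the quantifiers by (R2), separately for each triple. We then use (R1) to split the cell into subcells on which the set of masked triples is constant.

The observer chain has at most $|Q|2^{g|Q|}\le N2^N$ states. On a subcell its graph and its target set are fixed, and its probabilities are known quotients of polynomials with nonvanishing denominators. Cramer's rule therefore gives $\mu_\sigma([\Phi]\setminus\mathsf{Mask}_{\sigma,K})$ as such a quotient. By Theorem 1, this is the numerator of $\mathbf S^\kappa_{\beta,i}(\Phi)$.

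*Comparisons.* For $\tau_1\bowtie\tau_2$, form the subcells for all its $\mathbf S$-terms at once. On each subcell, combine the quotients using the at most $|\varphi|$ arithmetic operations. Degrees add under these operations, so degrees and coefficient lengths grow only polynomially in total. The comparison, together with the requirement that no divisor is zero, becomes a sign condition on the resulting polynomials.

At the end, we evaluate the formula for $\varphi$ and the given state at any valuation by pure strategies.

### 6.2 Complexity

*Upper bounds.* The algorithm composes $O(|\varphi|)$ cheap procedures. Each multiplies the logarithm of the data length by at most $N^{O(1)}$. So all intermediate data have length at most $2^{N^{O(|\varphi|)}}$. We do not store them, but recompute their bits on demand. The work spaces then add up, giving
$$N^{O(|\varphi|)}$$
in total. Since $\log N$ is polynomial in the input, this is exponential space. If $\varphi$ is fixed and $g=1$, it is polynomial space. This proves all the upper bounds in Theorem 2.

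*Lower bounds.* Write $[m]=\{1,\dots,m\}$. For a word $w=(j_1,c_1)\cdots(j_r,c_r)$ over $[m]\times\Lambda$ and $\eta\in\{0,1\}^m$, put
$$w^\eta=(j_1,c_1,\eta_{j_1})\cdots(j_r,c_r,\eta_{j_r}).$$

**Lemma 4.** *The following problem is EXPSPACE-hard. Given a nondeterministic finite automaton $\mathcal N$ over an explicitly listed alphabet $[m]\times\Lambda\times\{0,1\}$, is there a word $w$ such that $\mathcal N$ rejects $w^\eta$ for every $\eta$?*

The proof is in Appendix B. We reduce this problem to model checking $\varphi_\kappa$, where $\kappa(u)=\mathsf{none}$ for some agent $u$. The unknown strategy will play the part of $\eta$. We may assume that $\mathcal N$ is complete and has one initial state.

Let $\mathsf{Act}=\{0,1\}$. Actions are invisible, and only those of $u$ have an effect. Each state shows the same symbol to all agents, taken from the disjoint union of $[m]$, $\Lambda$ and $\{\circ,\#,\bot\}$. The initial state moves with probability $1/2$ each to the first state of a *secret branch* or of a *decoy branch*. Both of these states show $\circ$. Exactly the states of the secret branch are labelled $\mathit{secret}$.

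Both branches repeatedly show a uniformly random element of $[m]\cup\{\#\}$, until $\#$ appears. Each index is followed by a uniformly random letter of $\Lambda$. Let $z=(1\,1\,2\,2\cdots m\,m)^\omega$.

- After $\#$, the secret branch shows $z$.
- The decoy branch also stores a state of $\mathcal N$, starting with the initial one. If it shows $j$, agent $u$ plays $e$, and the next letter is $c$, then the stored state moves to a uniformly random successor under $(j,c,e)$.
- After $\#$, the decoy branch enters a sink showing $\bot$ if the stored state is not accepting. Otherwise it shows $z$, but enters the sink as soon as $u$ plays two different actions within one of the pairs $j\,j$.

The system has polynomial size. For every $\sigma$, the measure $\lambda^+_\sigma$ is concentrated on the countably many sequences $y_w=\circ\,w\,\#\,z$, and gives each of them positive mass. So the degree is positive exactly when some singleton $\{y_w\}$ is a sound test.

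Consider a hypothesis $\rho$. If $\rho_u$ randomises at some index, each period of $z$ leads to the sink with a fixed positive probability, so $\lambda^-_\rho(\{y_w\})=0$. Otherwise $\rho_u$ restricted to $[m]$ is some $\eta\in\{0,1\}^m$, and $\lambda^-_\rho(\{y_w\})>0$ exactly when $\mathcal N$ accepts $w^\eta$. Every $\eta$ occurs in $K_\kappa(\sigma)$. Hence $\varphi_\kappa$ holds exactly on the positive instances of Lemma 4.

For PSPACE-hardness with an arbitrary briefing, take $m=1$, let $\mathcal N$ ignore the action, and drop the comparison of actions after $\#$. Then $\varphi_\kappa$ holds exactly when $\mathcal N$ rejects some word, which is PSPACE-hard to decide [18]. This completes the proof of Theorem 2. ∎

### 6.3 Hypotheses with Perfect Recall

A *perfect-recall* strategy is a function $\Theta^*\to\mathsf{Dist}(\mathsf{Act})$. Definition 5 still makes sense when $K$ contains profiles of such strategies.

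**Theorem 3.** *Suppose tests must be sound for all perfect-recall profiles. Given a two-agent system in which the resulting degree of $\mathbf F\,\mathit{secret}$ for agent 1 is either 0 for all actual profiles or 1 for all actual profiles, it is undecidable which case holds.*

*Proof.* Let $\mathcal A(w)$ be the probability that a probabilistic automaton $\mathcal A$ accepts $w\in\Lambda^*$. It is undecidable whether $\mathcal A(w)\ge1/2$ for all $w$ [20]. We repeat the gadget of [13, Theorem 3.1] infinitely often.

Use a secret and a decoy branch as above, with invisible actions and common observations. Both branches run in rounds. A round shows uniformly random symbols from $\Lambda\cup\{\#\}$ until $\#$ appears, and then a verdict, *yes* or *no*. In the secret branch the verdict is a fair coin toss. The decoy branch restarts $\mathcal A$ in each round and runs it, hidden from the agents, on the word $w$ shown. Its verdict is *yes* exactly when $\mathcal A$ accepts and agent 2 plays 1 at $\#$.

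Suppose that $\mathcal A(w)\ge1/2$ for all $w$. Under the hypothesis $\rho$ in which agent 2 plays 1 with probability $1/(2\mathcal A(w))$, each verdict is fair given all earlier observations. Then $\lambda^-_\rho=\lambda^+_\sigma$, so the degree is 0.

Suppose instead that $\mathcal A(w_0)<1/2$. In both branches, almost surely infinitely many rounds show $w_0$. Let $E$ be the test that the frequency of *yes* in these rounds tends to $1/2$. It holds almost surely in the secret branch. In the decoy branch, under any profile, each such verdict is *yes* with probability at most $\mathcal A(w_0)$ given all earlier observations. By the strong law for bounded martingale differences, the upper limit of the frequency is almost surely at most $\mathcal A(w_0)$. So $E$ is sound and the degree is 1. ∎

## 7 Conclusions and Future Work

With memoryless strategies, an observer who knows only part of the profile still has a best test among those with false-alarm probability zero. The power of that test can be computed exactly and used inside a strategy logic. For a fixed sentence, unknown probabilities leave model checking in PSPACE, while unknown supports can make it EXPSPACE-complete. Allowing for perfect recall makes the degree uncomputable.

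Like the degree of [19], ours concerns complete infinite observations, and we give no bound on the time needed for detection. A next step is to study monitors that must decide in finite time, with an error bound that is uniform over the hypothesis class. We also leave open whether the degree is computable when the observer knows only that the strategies use some finite amount of memory.

## Appendix

### A Proof of Lemma 3

*Part 1.* Fix a word $w$ and a state $q$ covered by $\operatorname{supp}(\jmath B(w))$, with witnesses $a,b$. Choose $C>0$ with $b\le C\jmath B(w)$, and let $E_w=\{y:wy\in E\}$. Then
$$a(q)P^A_q(E_w)\le P^A_a(E_w)=P^B_b(E_w)\le C\,P^B_\jmath(E\cap w\Theta^\omega)=0 .$$
The event that $Y_{\le|w|}=w$, $X_{|w|}=q$ and $Y\in E$ has measure $(\iota A(w))(q)\,P^A_q(E_w)=0$. Take the union over the countably many pairs $(w,q)$.

*Part 2.* For a set $U$ of states of $B$, let $\delta_B(U,v)$ be the set of states reachable from $U$ with positive probability while emitting $v$. Define $\delta_A$ likewise. Put $U_n=\operatorname{supp}(\jmath B(Y_{\le n}))$, so that $(X_n,U_n)$ is a finite Markov chain.

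Call a pair $(q,U)$ *exposed* if this chain cannot reach from it any pair $(q',U')$ in which $U'$ covers $q'$. Almost every run enters a bottom strongly connected component and visits all its states. So almost every run outside $\mathsf{Cov}$ visits an exposed pair.

Fix an exposed pair $(q,U)$ with $U\ne\emptyset$. Let $\mathcal Z$ be the set of pairs $(a,b)$ of probability vectors such that, for some word $v$,
$$\operatorname{supp}a\subseteq\delta_A(\{q\},v)\quad\text{and}\quad\operatorname{supp}b\subseteq\delta_B(U,v).$$
This is a finite union of products of simplices, so it is compact. No pair in $\mathcal Z$ satisfies $P^A_a=P^B_b$. Otherwise $\delta_B(U,v)$ would cover any $q'\in\operatorname{supp}a$, and the pair $(q',\delta_B(U,v))$ is reachable from $(q,U)$.

Let $d$ be the total number of states of $A$ and $B$, and put
$$H_n(a,b)=\sum_{|v|=n}\sqrt{P^A_a(v)\,P^B_b(v)} .$$
By the Cauchy–Schwarz inequality, $H_n(a,b)\le1$, with equality only if the two measures agree on all words of length $n$. Agreement at length $d$ implies $P^A_a=P^B_b$ [20]. Hence $H_d<1$ on $\mathcal Z$, and by compactness $H_d\le\gamma$ on $\mathcal Z$ for some $\gamma\in(0,1)$. As there are finitely many exposed pairs, one $\gamma$ serves for all of them.

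For a word $v$ with $P^A_a(v)P^B_b(v)>0$, let $a_v$ and $b_v$ be the normalisations of $aA(v)$ and $bB(v)$. If $(a,b)\in\mathcal Z$, then $(a_v,b_v)\in\mathcal Z$. Summing over such words of length $d$,
$$H_{d+n}(a,b)=\sum_{v}\sqrt{P^A_a(v)\,P^B_b(v)}\;H_n(a_v,b_v).$$
So $H_n\le\gamma^{\lfloor n/d\rfloor}$ on $\mathcal Z$.

Let $b$ be a probability vector supported in $U$, and put $R_n(y)=P^B_b(y_{\le n})/P^A_q(y_{\le n})$. Under $P^A_q$, the expectation of $\sqrt{R_n}$ is $H_n(q,b)$. By Markov's inequality and the Borel–Cantelli lemma, $P^A_q$-almost surely
$$R_n\le n^4\gamma^{2\lfloor n/d\rfloor}\quad\text{for all large }n. \tag{4}$$

Finally, fix $w$ and $q$ such that $(\iota A(w))(q)>0$ and $(q,\operatorname{supp}(\jmath B(w)))$ is exposed. Given $Y_{\le|w|}=w$ and $X_{|w|}=q$, the remaining observations have law $P^A_q$. If $\jmath B(w)=0$, the required bound is trivial. Otherwise let $b$ be the normalisation of $\jmath B(w)$. Whenever $P^A_q(v)>0$,
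$$\frac{P^B_\jmath(wv)}{P^A_\iota(wv)}\le\frac{P^B_\jmath(w)}{(\iota A(w))(q)}\cdot\frac{P^B_b(v)}{P^A_q(v)} .$$
By (4), the required bound holds almost everywhere on this event, for any $c$ with $0<c<(2/d)\ln(1/\gamma)$. Almost every run outside $\mathsf{Cov}$ lies in one of these countably many events. ∎

### B Proof of Lemma 4

Fix a deterministic one-tape Turing machine deciding an EXPSPACE-complete language. On a given input it uses fewer than $2^n$ cells, where $n\ge1$ is polynomial in the length of the input. Write a configuration as a word of length $2^n$ over a fixed alphabet $\Delta$, starting with a marker $\vdash$ that the head never visits. Let halting configurations repeat. There is a function $f:\Delta^3\to\Delta$ such that the concatenation $c_0c_1\cdots$ of successive configurations satisfies
$$c_{k+2^n}=f(c_{k-1},c_k,c_{k+1})\qquad(k\ge1).\tag{5}$$

Put $m=n+1$ and $\Lambda=\{0,1\}\sqcup\Delta$. A *block* is a word $(1,d_1)\cdots(n,d_n)(m,c)$ with $d_j\in\{0,1\}$ and $c\in\Delta$. Its *address* is the binary number $d_1\cdots d_n$, least significant bit first, and its *content* is $c$. Call a word $w$ *good* if:

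1. it is a sequence of blocks whose addresses count up from 0 modulo $2^n$;
2. its contents $c_0c_1\cdots$ begin with the initial configuration followed by $\vdash$;
3. some content contains the accepting state;
4. equation (5) holds whenever block $k+2^n$ exists.

By induction, the contents of a good word form a prefix of the computation. So a good word exists exactly when the machine accepts.

The automaton $\mathcal N$ is a union of four automata of polynomial size, one for the failure of each condition. The last three need only be correct on words that satisfy condition 1. The first three ignore the third component of each letter.

- For condition 1, the automaton checks the format and the first address. It can also guess a block and a bit position, determine from the lower bits whether that bit should flip, and verify that the next block disagrees.
- For condition 2, it compares the first contents with the input, and then expects blanks until the second block with address 0, whose content must be $\vdash$. It accepts if this check fails or the word ends early.
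- For condition 3, it accepts if the accepting state never occurs.
- For condition 4, it guesses $k\ge1$ and stores $c_{k-1},c_k,c_{k+1}$. It checks that block $k$ has address $\eta_1\cdots\eta_n$, by comparing the second and third components of each address letter. It finds the next block with that address in the same way, and accepts if its content differs from $f(c_{k-1},c_k,c_{k+1})$.

If $w$ is good, none of the four automata accepts any $w^\eta$. If $w$ is not good, one of them accepts $w^\eta$ for some $\eta$. When only condition 4 fails, take $\eta_1\cdots\eta_n$ to be the address of the error. So the words $w$ for which every $w^\eta$ is rejected are exactly the good words. ∎
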